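# Error Bounds for the Second-Order-Cone Complementarity Problem of Chance-Constrained Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimality conditions of Gaussian chance-constrained DC optimal power flow form an affine stochastic second-order-cone complementarity problem (SSOCCP). With one wind farm its cones are polyhedral and a Lipschitz error bound is known. We ask what remains true with $w\ge2$ farms. Suppose that all lines share one risk level and that no generator has a larger one. On a radial network of any size, we prove a local error bound with exponent $1/(2^w-1)$ at every solution, without a constraint qualification or strict complementarity. This worst-case exponent is exact for every $w$. With $r$ independent cycles, the reciprocal of the worst-case exponent lies between $2^{w+r}-1$ and $2^{w+6r}-1$. If generators may have larger risk levels than lines, two farms on a radial network already allow exponents that are exponentially small in the number of buses. Finally, for solvable radial problems satisfying the risk condition, the exact worst-case rate of the Monte Carlo approximation with $N$ samples is $N^{-1/2^w}$.

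**Key words:** *SSOCCP, error bound, optimal power flow, facial reduction, Monte Carlo approximation*

**Mathematics Subject Classification:** *90C33, 90C15, 90C31*

## 1 Introduction

This paper concerns the SSOCCP
$$x\in\mathcal K,\quad y\in\mathcal K,\quad x^Ty=0,\quad \mathbb E_\xi[F(x,y,z,\xi)]=0, \tag{1.1}$$
where $\mathcal K$ is a product of second-order cones $\mathcal K^\nu$. Sun, Yu, Lin and Dong [11] developed a Monte Carlo method for (1.1). Using Robinson's theorem [9], they also proved a Lipschitz local error bound when $F$ is affine and every cone has dimension at most two [11, Theorem 5.4].

Their application is the chance-constrained optimal power flow model of Bienstock, Chertkov and Harnett [1]. There $F$ is affine, and each line contributes a cone of dimension $w+1$, where $w$ is the number of wind farms. The theorem therefore covers exactly one farm, while their experiment has two. *What error bound does this application have when $w\ge2$, and which features of the network determine it?*

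Known sufficient conditions for Lipschitz bounds require some regularity of the solution, such as a coderivative condition [11], a directional condition [15] or strict complementarity [3]. Without regularity, the facial reduction estimates of Sturm [10], Luo and Sturm [8] and Lourenço [7] give Hölder bounds. Their a priori exponents are exponentially small in the number of nonpolyhedral cones, which here can be proportional to the number of lines. Graph structure is known to control the length of facial reduction in matrix completion [4, 12]. We know of no such result for power flow.

Assume that the lines share one risk level and that no generator has a larger one. We show that the size of the network is then irrelevant. Near each solution, the distance to the solution set is at most a constant times the residual to the power $1/\kappa$, and the worst-case order $\kappa$ satisfies
$$2^{w+r}-1\ \le\ \kappa\ \le\ 2^{w+6r}-1\qquad(w\ge2),$$
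where $r$ is the number of independent cycles. The bounds coincide for radial networks. The reason is geometric. Each constraint restricts one planar vector, and no side of a generator constraint is parallel to a tangent of a curved line constraint. On a tree, one square-root loss can then feed another only at a bus where paths to three farms meet.

Section 2 states the model. Section 3 proves the counting lemma behind this observation, and Section 4 derives the error bounds. Section 5 constructs worst-case networks and shows that the risk condition cannot be dropped. Section 6 treats the Monte Carlo approximation.

We write $K^\circ$ for the polar of a cone $K$, and $\hat x:=(x_1,-x_2)$ for $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{\nu-1}$. Constants in $O(\cdot)$ may depend on the instance, the reference solution and the bounded set under consideration.

## 2 Preliminaries

### 2.1 The power flow model

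Let $(\mathcal V,\mathcal E)$ be a connected network with oriented lines and susceptances $\beta_e>0$. Put $r:=|\mathcal E|-|\mathcal V|+1$; the network is *radial* if $r=0$. Injections with zero sum determine a unique DC flow. It is conserved at the buses, and the signed sum of $(\text{flow on }e)/\beta_e$ around each cycle is zero. Let $H_e$ be a linear form giving the flow on $e$.

The farms occupy a set $\mathcal W$ of $w\ge1$ buses. Farm $k$ produces $\mu_k+\xi_k$, where the $\xi_k\sim N(0,\sigma_k^2)$ are independent and $\sigma_k>0$. Put $\sigma^2:=\sum_k\sigma_k^2$ and $\omega_k:=\sigma_k^2/\sigma^2$. The generator at bus $i\in\mathcal G$ produces $p_i-\alpha_i\sum_k\xi_k$, and its decision variable is $u_i:=(p_i,\alpha_i)$. Extend all these vectors by zero to $\mathcal V$. With $d$ the demand and $\mathbf e_k$ the unit vectors, define
$$f_e:=H_e(p+\mu-d),\quad g_e:=H_e(\alpha-\omega),\quad a_e:=\Big(\sum_k\sigma_k^2\,(H_e(\mathbf e_k-\omega))^2\Big)^{1/2}.$$
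The random flow on $e$ has mean $f_e$. Since $\sum_k\sigma_k^2(\mathbf e_k-\omega)=0$, its variance is $a_e^2+\sigma^2g_e^2$. (A related two-dimensional reduction is used in [16].) After elimination of the angles and auxiliary variables, the program of [11, Section 6] reads
$$\begin{aligned}
\min\ \ & c(u):=\mathbb E_\xi\sum_{i\in\mathcal G}\Big[c_{i2}\Big(p_i^2+\alpha_i^2\big(\textstyle\sum_k\xi_k\big)^2\Big)+c_{i1}p_i\Big]\\
\text{s.t.}\ \ &\textstyle\sum_i p_i=\sum_i(d_i-\mu_i),\qquad \sum_i\alpha_i=1,\\
&\alpha_i\ge0,\qquad p_i^{\min}+\eta_i\sigma\alpha_i\le p_i\le p_i^{\max}-\eta_i\sigma\alpha_i,\qquad i\in\mathcal G,\\
&\pm f_e+\eta_e\sqrt{a_e^2+\sigma^2g_e^2}\le f_e^{\max},\qquad e\in\mathcal E.
\end{aligned}\tag{2.1}$$
Here $c_{i2}\ge0$ and $p_i^{\min}\ge0$. Each $\eta_i$ and $\eta_e$ is the standard normal $(1-\epsilon)$-quantile for the corresponding risk level $\epsilon\in(0,\frac12)$. The feasible set is compact. The risk condition of the introduction is
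$$\eta_e=\eta\ \text{ for all lines},\qquad \eta_i\ge\eta\ \text{ for all generators}.\tag{A}$$

Call a line *curved* if $a_e>0$, that is, if some transfer between two farms uses it. We write its two constraints as $((f_e^{\max}\mp f_e)/\eta_e,\ a_e,\ \sigma g_e)\in\mathcal K^3$. Every other line gives the four linear inequalities $\pm f_e\pm\eta_e\sigma g_e\le f_e^{\max}$. Thus the constraints of (2.1) become $Eu=q$ and $Gu+h\in\mathcal K$, with $\mathcal K$ a product of half-lines and copies of $\mathcal K^3$. The optimality conditions are (1.1) with $z=(u,\zeta)$ and
$$\mathbb E_\xi[F]=\big(\nabla c(u)-G^Ty-E^T\zeta,\ \ Eu-q,\ \ x-Gu-h\big).\tag{2.2}$$
All our error bounds refer to this reduced form. We call the instance *strictly feasible* if $Eu=q$ and $Gu+h\in\operatorname{int}\mathcal K$ for some $u$.

### 2.2 Error bounds

Let $\Lambda:=\{(x,y)\in\mathcal K\times\mathcal K\mid x^Ty=0\}$, and let $\mathcal S$ be the solution set of (1.1), (2.2). For $X=(x,y,u,\zeta)$, put
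$$R(X):=\|\mathbb E_\xi[F]\|+\operatorname{dist}((x,y),\Lambda).$$

**Definition 2.1.** An *error bound of order $\kappa$* holds at $X^*\in\mathcal S$ if $\operatorname{dist}(X,\mathcal S)=O(R(X)^{1/\kappa})$ for $X$ near $X^*$.

Order one corresponds to the local error bound of [11, Definition 5.1].

We use Hoffman's lemma [6]: the distance to the solution set of a fixed solvable linear system is at most a constant times the largest violation. We also use the product structure of saddle points. If $\mathcal S\ne\emptyset$, then $\mathcal S$ consists of all $(Gu+h,y,u,\zeta)$ with $u$ in the optimal set $\mathcal U$ of (2.1) and $(y,\zeta)$ in a multiplier set $\mathcal Y$ that does not depend on $u$.

## 3 Planar Flow Systems

A *planar flow system* lives on a tree with oriented edges. Its *elements* are the nodes and the edges. Each element $i$ has a variable $\varphi_i\in\mathbb R^2$, an injection or a flow, which must lie in a set $C_i$. Either $C_i$ is a convex polyhedron and $i$ is called *flat*, or $i$ is a *round* edge, meaning that
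$$C_i=\{(f,g)\mid \pm f+\psi_i(g)\le0\}$$
for one choice of sign and a smooth function $\psi_i$ with $\psi_i''>0$.

The variables also satisfy conservation at each node and $m$ further scalar affine equations. Let $L$ be the affine space defined by all the equations, and let $L_0$ be its direction space. We assume that the solution set $\Sigma$ is nonempty.

Fix $\varphi^*\in\Sigma$, and let $K_i$ be the tangent cone of $C_i$ at $\varphi_i^*$. For a round edge, $K_i$ is the plane or a half-plane. Starting from $Z_0:=\emptyset$, define
$$T_j:=\{\Delta\in L_0\mid \Delta_i\in K_i\text{ for all }i,\ \ \Delta_e=0\text{ for }e\in Z_j\}.$$
A round edge $e$ *slides at stage $j$* if $\Delta_e\in\operatorname{bd}K_e$ for all $\Delta\in T_j$ and $\Delta_e\neq0$ for some $\Delta\in T_j$. Let $Z_{j+1}$ be $Z_j$ together with these edges. Let $s$ be the first stage at which no edge slides.

The first lemma adapts the usual facial reduction estimate [2, 7, 8, 10].

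**Lemma 3.1.** *If $\varphi\in L$ lies in a bounded set and $\operatorname{dist}(\varphi_i,C_i)\le\delta\le1$ for all $i$, then $\operatorname{dist}(\varphi,\Sigma)=O(\delta^{2^{-s}})$.*

*Proof.* Put $\delta_j:=\delta^{2^{-j}}$. We show by induction that $\varphi_e-\varphi_e^*=O(\delta_j)$ for $e\in Z_j$. This is vacuous for $j=0$. If it holds for $j$, Hoffman's lemma gives
$$\operatorname{dist}(\varphi-\varphi^*,T_j)=O(\delta_j).\tag{3.1}$$
Let $e$ slide at stage $j$, and let $\nu_e$ be the outer normal of $K_e$. Then $\langle\nu_e,\varphi_e-\varphi_e^*\rangle=O(\delta_j)$. Since $\psi_e''>0$, on each bounded part of $C_e$ we have $\langle\nu_e,\phi-\varphi_e^*\rangle\le-\gamma\|\phi-\varphi_e^*\|^2$ for some $\gamma>0$. Taking $\phi$ to be the projection of $\varphi_e$ onto $C_e$ gives $\varphi_e-\varphi^*_e=O(\delta_{j+1})$, which completes the induction.

Let $Z'$ be the set of round edges on which $T_s$ vanishes. Let $\Pi$ be the polyhedron defined by $L$, the flat constraints and the equations $\varphi_e=\varphi_e^*$ for $e\in Z'$. By (3.1) and Hoffman's lemma, some $\varphi'\in\Pi$ is within $O(\delta_s)$ of $\varphi$.

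No edge slides at stage $s$. Summing elements of $T_s$, we therefore find $\bar\Delta\in T_s$ with $\bar\Delta_e\in\operatorname{int}K_e$ for every round $e\notin Z'$. For a small fixed $t>0$, the point $\varphi^*+t\bar\Delta$ lies in $\Pi$ and satisfies these round constraints strictly. Moving $\varphi'$ a fraction $O(\delta_s)$ of the way to this point gives an element of $\Sigma$. ∎

Fix $\vartheta>0$, and call $(f,g)$ *steep* if $|f|<\vartheta|g|$. The system is *separated* if both of the following hold:

- every round edge has $|\psi_i'|<\vartheta$;
- every flat $C_i$ is an intersection of finitely many half-planes whose boundary lines have nonsteep directions.

Points and the whole plane qualify as flat sets. In a separated system, nonzero boundary vectors of $K_i$ are steep for round $i$ and are never steep for flat $i$.

For an edge $e$ at a node $v$, the *branch* $B(v,e)$ consists of $e$ and all elements beyond it. A *junction* is a node at which at least three branches contain round edges.

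**Lemma 3.2.** *In a separated system with $b$ junctions, $s\le1+m+b$.*

*Proof.* For each $j<s$, choose an edge $e_j$ that slides at stage $j$. By Farkas' lemma there is $\chi^j\in L_0^\perp$ with $\chi^j_i\in K_i^\circ$ for $i\notin Z_j$ and $\chi^j_{e_j}\ne0$. For $\Delta\in T_j$, the terms $\langle\chi_i^j,\Delta_i\rangle$ are nonpositive and sum to zero, so they all vanish. Moreover, $\chi^k_{e_j}=0$ for $k<j$. Otherwise $e_j$ would slide at stage $k$ and belong to $Z_j$.

Write $\chi^j$ as a combination of the conservation equations and the $m$ further equations, and let $\pi^j\in\mathbb R^m$ be the coefficients of the latter. At most $m$ stages satisfy $\pi^j\notin\operatorname{span}\{\pi^0,\dots,\pi^{j-1}\}$. We assign a different junction to each other stage $j\ge1$, which proves the lemma.

**(I) Prices.** Subtract from $\chi^j$ a linear combination of $\chi^0,\dots,\chi^{j-1}$ that cancels $\pi^j$. The result $\chi$ comes from node prices $\lambda_v\in\mathbb R^2$:
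$$\chi_v=\lambda_v,\qquad \langle\chi_e,\Delta_e\rangle=\langle\lambda_{v'}-\lambda_v,\Delta_{v,e}\rangle\quad\text{for } e=vv',$$
where $\Delta_{v,e}$ is the flow leaving $v$ along $e$. We have $\chi_{e_j}=\chi^j_{e_j}\ne0$, and the following hold.

(a) $\langle\chi_i,\Delta_i\rangle=0$ for all $i$ and all $\Delta\in T_j$.

(b) $\langle\chi_i,\Delta_i\rangle\le0$ for all $i\notin Z_j$ and all $\Delta\in T_{j-1}$.

(c) If $\chi_i\ne0$ and $\Delta_i$ is steep for some $\Delta\in T_j$, then $i$ is a round edge sliding at stage $j$.

Statements (a) and (b) follow from the vanishing terms above, since the cones $T_k$ decrease. In (c) we have $i\notin Z_j$, and $\chi_i^k$ is a nonzero element of $K_i^\circ$ for some $k\le j$. Hence $T_j$ projects into $\operatorname{bd}K_i$, and separation shows that $i$ is round.

Conservation also gives, for every $\Delta\in L_0$,
$$\langle\lambda_v,\Delta_{v,e}\rangle=-\sum_{i\in B(v,e)}\langle\chi_i,\Delta_i\rangle.\tag{3.2}$$
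By (a), the flow of any $\Delta\in T_j$ on an edge is thus orthogonal to the prices at both ends.

**(II) A region that freezes.** Take $\Delta^*\in T_j$ with $\Delta^*_{e_j}\neq0$. This vector is steep. The prices at the ends of $e_j$ are distinct and orthogonal to it. Let $\nu$ be one of largest norm, attained at the end $v_0$. The other is $t\nu$ with $t<1$, and every nonzero vector orthogonal to $\nu$ is steep.

Let $V'$ be the component containing $v_0$ of the subgraph induced by $\{v\mid\lambda_v\in[1,\infty)\nu\}$. By (a) and (c), the injections of $T_j$ vanish on $V'$.

Suppose that $e=vv'$ has $v\in V'$ and $v'\notin V'$, and that $\Delta_e\ne0$ for some $\Delta\in T_j$. Then $\Delta_e$ is steep and $\lambda_{v'}=t\nu$ for some $t<1$. By (c), $e$ slides at stage $j$. By (b),
$$\langle\nu,\Delta_{v,e}\rangle\ge0\qquad\text{for all }\Delta\in T_{j-1}.\tag{3.3}$$
On $T_{j+1}$, therefore, all injections in $V'$ and all flows leaving $V'$ vanish. As $V'$ is a subtree, every edge incident to $V'$ has zero flow on $T_{j+1}$.

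**(III) The region contains a junction.** Enter $V'$ through $e_j$ and follow edges on which $\Delta^*\neq0$, without backtracking. By conservation, we can continue until we leave $V'$ through an edge $e'\ne e_j$. Let $P$ be the path traversed inside $V'$. Both $e_j$ and $e'$ are round and satisfy (3.3).

Suppose that $P$ contains no junction. Then the side branches of $P$ contain no round edge, and hence no member of $Z_j$. By (3.2) and (b), inequality (3.3) holds for every edge leaving $P$. By (b), we also have $\langle\nu,\Delta_v\rangle\le0$ for $v\in P$ and $\Delta\in T_{j-1}$.

The total outflow of $P$ equals its total injection, so all these inequalities are equalities. In particular, $\langle\nu,\Delta_{e_j}\rangle=0$ on $T_{j-1}$. Then $e_j$ slides at stage $j-1$, which contradicts $e_j\notin Z_j$.

Assign to stage $j$ a junction on $P$. Some edge at this junction carries nonzero flow on $T_j$, and none does on $T_{j+1}$. No junction is therefore assigned twice. ∎

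## 4 Error Bounds for the SSOCCP

We consider two hypotheses, each with an associated integer $\bar s$.

- **(H1)** Either $w=1$, or at most one generator has $c_{i2}=0$. Put $\bar s:=0$.
- **(H2)** We have $w\ge2$, and (A) holds. Put $\bar s:=w+6r-1$.

Fix $X^*=(x^*,y^*,u^*,\zeta^*)\in\mathcal S$ and put $Q:=\nabla^2c$. For feasible $u$,
$$c(u)-c(u^*)=\tfrac12(u-u^*)^TQ(u-u^*)+\langle Gu+h,y^*\rangle.\tag{4.1}$$
Both terms on the right are nonnegative. In particular, $Qu=Qu^*$ on $\mathcal U$.

**Lemma 4.1.** *Assume (H1) or (H2). Let $u$ lie in a bounded set, and let $x\in\mathcal K$ and $\delta\le1$ satisfy*
$$\|Eu-q\|+\|x-Gu-h\|\le\delta,\qquad (u-u^*)^TQ(u-u^*)+\langle x,y^*\rangle\le\delta^2.$$
*Then $\operatorname{dist}(u,\mathcal U)=O(\delta^{2^{-\bar s}})$.*

*Proof.* Consider a three-dimensional block with $y^{*,j}\ne0$. The second coordinate of $x^{*,j}$ is $a_e>0$, so $y^{*,j}$ is a positive multiple of $\hat x^{*,j}$. For a unit vector $v$ and $\phi\in\mathcal K^3$ we have
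$$\|\phi-\phi_1(1,v)\|^2\le2\phi_1\langle\phi,(1,-v)\rangle.$$
Hence $x^j=tx^{*,j}+O(\delta)$ for some $t$. Comparing second coordinates gives $x^j=x^{*,j}+O(\delta)$.

Together with (4.1), the case $\delta=0$ shows that $\mathcal U$ is obtained from the feasible set by imposing:

- $u_i=u_i^*$ whenever $c_{i2}>0$;
- equality in each linear inequality with positive multiplier;
- $(f_e,g_e)=(f_e^*,g_e^*)$ for each three-dimensional block with nonzero multiplier.

The given $u$ satisfies all these conditions up to $O(\delta)$. After moving it by $O(\delta)$, we may assume that $Eu=q$.

We now describe $\mathcal U$ by a planar flow system. Bus $v$ has injection $(p_v+\mu_v-d_v,\alpha_v-\omega_v)$, which is fixed if $v$ has no generator. Line $e$ has flow $(f_e,g_e)$.

Choose a spanning tree. Detach each of the $r$ remaining lines from one of its ends $v$, and attach it to a new leaf. Join a second new leaf to $v$ by an unconstrained edge. Leave the injections at these two leaves unconstrained, but require that their sum be zero. Together with the cycle laws, this gives $m=4r$ further scalar equations.

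Finally, split each curved line into two edges in series, one for each of its constraints, with zero injection between them. Such an edge is round, unless the third condition above has replaced its set by a point. All other elements are flat. By Lemma 3.1, it remains to show that $s\le\bar s$.

Under (H1), either there are no round edges or $T_0=\{0\}$. Hence $s=0$.

Under (H2), the system is separated with $\vartheta=\eta\sigma$. Indeed, round edges have $|\psi'|<\eta\sigma$, and the sides of the polygons have directions $(1,0)$, $(\pm\eta_i\sigma,1)$ or $(\pm\eta\sigma,1)$.

Call the farms and the $2r$ new leaves *terminals*. If one side of a line in the tree contains no terminal, then that line is a bridge of the network with all farms on one side, so it is not curved. Every round edge therefore has terminals on both sides. It follows that every junction has degree at least three in the subtree spanned by the terminals. This subtree has at most $w+2r$ leaves, so $b\le w+2r-2$. Lemma 3.2 gives $s\le w+6r-1$. ∎

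**Theorem 4.2.** *Under (H1) or (H2), an error bound of order $2^{\bar s+1}-1$ holds at every solution of (1.1), (2.2). In particular, order $2^w-1$ holds on every radial network satisfying (A).*

*Proof.* Let $X$ be near $X^*$. By projecting $(x,y)$ onto $\Lambda$, it suffices to treat the case $(x,y)\in\Lambda$. Put
$$\varepsilon:=R(X),\qquad D:=\operatorname{dist}(X,\mathcal S),\qquad \rho:=\operatorname{dist}(u,\mathcal U).$$
For any $\bar X\in\mathcal S$, subtract the equations (2.2) at $X$ and $\bar X$, and pair the first with $u-\bar u$. This gives the standard monotonicity estimate
$$(u-\bar u)^TQ(u-\bar u)+\langle x,\bar y\rangle+\langle\bar x,y\rangle=O(\varepsilon\|X-\bar X\|).\tag{4.2}$$
The three terms on the left are nonnegative.

Take $\bar X$ nearest to $X$, so that $\bar X$ is also near $X^*$. If $y^{*,j}\neq0$, then $\bar y^j$ lies on the same ray, because both are complementary to $x^{*,j}$. Hence $\langle x,y^*\rangle\le2\langle x,\bar y\rangle$. Since $Q\bar u=Qu^*$, Lemma 4.1 gives
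$$\rho=O\big((\varepsilon+\sqrt{\varepsilon D})^{2^{-\bar s}}\big).\tag{4.3}$$

To estimate the multipliers, fix $u^\circ$ in the relative interior of $\mathcal U$ and put $x^\circ:=Gu^\circ+h$. The set $\mathcal Y$ is defined by $G^Ty+E^T\zeta=\nabla c(u^\circ)$ and $y^j\in N_j$, where $N_j$ is the face of the $j$th cone orthogonal to $x^{\circ,j}$. There are three cases.

(I) Suppose that $x^{\circ,j}$ is interior. Then $N_j=\{0\}$, and (4.2) with $\bar X=(x^\circ,y^*,u^\circ,\zeta^*)$ gives $y^j=O(\varepsilon)$.

(II) Suppose that the block is a half-line and $x^{\circ,j}=0$. Then $y^j\in N_j=\mathbb R_+$.

(III) Suppose that $x^{\circ,j}\in\operatorname{bd}\mathcal K^3$. Then $N_j=\mathbb R_+\hat x^{\circ,j}$. As $u^\circ$ is relatively interior, this block stays on one extreme ray over $\mathcal U$. Its second coordinate is fixed, so it is constant on $\mathcal U$, and $x^j=x^{\circ,j}+O(\rho+\varepsilon)$. Since $y^j$ is a bounded nonnegative multiple of $\hat x^j$, we obtain $\operatorname{dist}(y^j,N_j)=O(\rho+\varepsilon)$.

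Thus $\mathcal Y$ is a polyhedron. Since $\nabla c(u)=\nabla c(u^\circ)+O(\rho)$, the pair $(y,\zeta)$ violates its constraints by $O(\rho+\varepsilon)$. Hoffman's lemma yields $D=O(\rho+\varepsilon)$.

By (4.3), either $D^{2^{\bar s}}=O(\varepsilon)$ or $D^{2^{\bar s+1}}=O(\varepsilon D)$. Both alternatives imply the assertion. ∎

Under (H1) the bound is Lipschitz. The case $w=1$ recovers [11, Theorem 5.4] for this model, and the case of strictly convex costs agrees with the classical second-order theory [5]. The new content is the bound under (H2).

## 5 Worst-Case Networks

The examples realize within (2.1) the repeated squaring familiar from [10, 14].

Fix $w\ge2$, $r\ge0$ and $\eta>0$, and put $s:=w+r-1$. All susceptances equal one, and all lines and generators have quantile $\eta$.

**Network.** Take buses $v_1,\dots,v_s$ and $l_1,\dots,l_{s+1}$, with the convention $v_{s+1}:=l_{s+1}$. The *main lines* are
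$$e_j:=(v_j,v_{j+1}),\qquad e_j':=(v_j,l_j),\qquad j=1,\dots,s.$$
Join the $r+1$ buses $l_w,\dots,l_{s+1}$ to a hub $o$, and attach a pendant bus $l_j'$ to each $l_j$. The network has $r$ independent cycles. Put farms of variance $1/w$ at $l_1,\dots,l_{w-1}$ and $o$, so that $\sigma=1$. Put a generator at every bus except $o$.

Every main line is curved. For $j<w$, the line $e_j'$ is a bridge separating farms. For the other main lines, send a unit flow from $l_1$ to $o$ and give $o$ angle zero. All other angles are positive by the maximum principle. Beyond each of these lines there is no source and there is a bus joined to $o$, so the line carries positive flow.

The lines not incident to $o$ form a tree, and their flows may be prescribed freely. Indeed, they determine the angles outside $o$ up to a constant. The fixed injection at $o$ then determines its angle, and the generators supply the resulting injections.

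**Reference point.** Prescribe
$$f_e^*:=1,\qquad g_e^*:=\varrho M^ja_e\qquad\text{for }e\in\{e_j,e_j'\}.$$
Choose $M>1$ so large that $\alpha^*_{v_j}=g^*_{e_j}+g^*_{e_j'}-g^*_{e_{j-1}}$ is positive for every $\varrho>0$, where terms involving $e_0$ are zero.

At $\varrho=0$, the pair $l_j,l_j'$ has total participation $1/w$ if $j<w$, and $1/(w(r+1))$ otherwise. Fix $\varrho>0$ so small that these totals remain positive, and split each equally within its pair. Give the pendant lines zero mean flow, and choose the demands outside $o$ so large that all $p_i^*>\eta$. This defines $u^*$.

Choose the limits so that exactly the following inequalities are tight at $u^*$:

- the constraint with $+f_e$ on each main line;
- the upper output limit at each $l_j$;
- the lower output limit at each $l_j'$.

**Costs.** Give $l_j$ the cost $p$ and $l_j'$ the cost $3p$. For $i=v_j$ with $j\le s$, put $c_{i2}:=\eta/(2\alpha_i^*)$ and $c_{i1}:=2-2c_{i2}p_i^*$. (Adding a common constant makes all $c_{i1}$ positive without changing the problem.) The quantity $2\sum p_i+\eta\sum\alpha_i$ is constant on the feasible set. Subtracting it gives
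$$c(u)-c(u^*)=\sum_{j=1}^sc_{v_j2}\|u_{v_j}-u_{v_j}^*\|^2+S(u),\tag{5.1}$$
where $S(u)\ge0$ is the sum of the slacks of the generator limits just listed. Thus $u^*$ is optimal.

The two tight sides at a pair $l_j,l_j'$ have independent directions $(-\eta,1)$ and $(\eta,1)$. Hence every small change of the main flows can be realized with $S=0$.

The instance is strictly feasible. To see this, first decrease every main $f_e$ slightly, keeping $S=0$. Then shift a little output from each $l_j$ to $l_j'$.

**Lemma 5.1.** *Let $\ell(u):=g_{e_s}^*-g_{e_s}(u)$. Then $\ell=0$ on $\mathcal U$. Moreover, there is $\gamma>0$ such that, for every small $\theta>0$, some feasible $u^\theta$ satisfies*
$$S(u^\theta)=0,\qquad u^\theta_{v_j}=\big(p^*_{v_j},(1-\theta)\alpha^*_{v_j}\big)\ \ (j\le s),\qquad \ell(u^\theta)\ge\gamma\theta^{2^{-s}}.$$

*Proof.* Write $\Delta_e:=(f_e-f_e^*,g_e-g_e^*)$. The tight constraints of $e_j$ and $e_j'$ have the same outer normal
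$$\nu_j:=(1,\tau_j),\qquad \tau_j:=\frac{\eta\varrho M^j}{\sqrt{1+\varrho^2M^{2j}}},\qquad 0<\tau_1<\dots<\tau_s<\eta.$$
Their tangent is $t_j:=(-\tau_j,1)$. Conservation at $v_j$ reads
$$\Delta_{e_j}+\Delta_{e_j'}=I_j:=\Delta_{e_{j-1}}+u_{v_j}-u^*_{v_j}.$$

By strict convexity, a nonzero feasible $\Delta_e$ on $e_j$ or $e_j'$ has $\langle\nu_j,\Delta_e\rangle<0$. Hence $I_j=0$ forces $\Delta_{e_j}=\Delta_{e_j'}=0$. On $\mathcal U$ we have $u_{v_j}=u_{v_j}^*$ by (5.1), so induction on $j$ gives $\ell=0$.

For the second assertion, fix the $u_{v_j}$ as stated and put $\theta_j:=\theta^{2^{1-j}}$. We maintain
$$I_j=O(\theta_j),\qquad \langle\nu_j,I_j\rangle\le-\gamma_j\theta_j\tag{5.2}$$
with constants $\gamma_j>0$. This holds for $j=1$, since $I_1=(0,-\theta\alpha^*_{v_1})$. Given (5.2), choose
$$\Delta_{e_j}:=\tfrac12I_j-\gamma_j'\theta_{j+1}t_j,\qquad \Delta_{e_j'}:=\tfrac12I_j+\gamma_j'\theta_{j+1}t_j.$$
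On these lines, the left side of the tight constraint changes by at most
$$-\tfrac12\gamma_j\theta_j+C\big(\gamma_j'\theta_{j+1}+O(\theta_j)\big)^2,$$
where $C$ is a fixed constant. Since $\theta_{j+1}^2=\theta_j$, this is negative for a small constant $\gamma_j'>0$ and all small $\theta$.

For $j<s$, we have $I_{j+1}=-\gamma_j'\theta_{j+1}t_j+O(\theta_j)$ and $\langle\nu_{j+1},t_j\rangle=\tau_{j+1}-\tau_j>0$. Thus (5.2) holds for $j+1$.

Realize these flows with $S=0$. The slack constraints remain satisfied, and $\ell=\gamma_s'\theta_{s+1}+O(\theta_s)$, as required. ∎

**Theorem 5.2.** *For all $w\ge2$ and $r\ge0$, there is a strictly feasible instance with $w$ farms, $r$ independent cycles and equal risk levels that has a solution at which no error bound of order less than $2^{w+r}-1$ holds. Hence, under (A), the worst-case order on radial networks is exactly $2^w-1$.*

*Proof.* Use the instance above. For small $t>0$, let $u(t)$ minimize $c-t\ell$ over the feasible set. Strict feasibility and the full row rank of $E$ provide multipliers that remain bounded as $t\to0$. We obtain a bounded family $X(t)$ with $R(X(t))=O(t)$.

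By optimality, (5.1) and Lemma 5.1, there is a constant $C>0$ such that
$$t\,\ell(u(t))\ \ge\ t\,\ell(u^\theta)-\big(c(u^\theta)-c(u^*)\big)\ \ge\ t\gamma\theta^{2^{-s}}-C\theta^2.$$
Choose $t:=(2C/\gamma)\,\theta^{2-2^{-s}}$. Then $\ell(u(t))\ge\frac\gamma2\theta^{2^{-s}}$. Since $\ell$ is affine and vanishes on $\mathcal U$, the distance from $X(t)$ to $\mathcal S$ is at least a constant times $t^{1/(2^{s+1}-1)}$.

Any cluster point of $X(t)$ as $t\to0$ is therefore a solution with the stated property. The last assertion follows from Theorem 4.2. ∎

**Theorem 5.3.** *For every $s\ge1$, there is a strictly feasible radial instance with two farms, $2s+4$ buses and a common risk level for the lines, but with larger risk levels allowed for generators, that has a solution at which no error bound of order less than $2^{s+1}-1$ holds.*

*Proof.* Modify the construction as follows. Put the farms at $l_1$ and $o$, and join $o$ only to $l_{s+1}$. The lines $e_1',e_1,\dots,e_s$ are curved; prescribe their flows and limits as before.

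For $2\le j\le s$, delete $l_j'$ and give $e_j'$ a large limit. Split the participation $g^*_{e_j}-g^*_{e_{j-1}}>0$ equally between $v_j$ and $l_j$. Give the generator at $l_j$ the quantile $\tau_j<\eta$, a tight upper limit and the cost $(2-\eta/\tau_j)p$.

Formula (5.1) remains valid, with positive weights on the slacks in $S$. For strict feasibility, also shift a little output from these $l_j$ to $v_j$.

On $S=0$, the generator at $l_j$ moves along $t_j$, so conservation says that $\Delta_{e_j}\in I_j+\mathbb Rt_j$. Strict convexity again shows that $I_j=0$ forces $\Delta_{e_j}=0$. The choice $\Delta_{e_j}:=I_j-\gamma_j'\theta_{j+1}t_j$ again is feasible and propagates (5.2). Thus Lemma 5.1 holds, and the proof of Theorem 5.2 applies. ∎

## 6 Exponential Convergence Rate

Given independent samples $\xi^1,\dots,\xi^N$, the Monte Carlo approximation of [11] replaces $\sigma^2$ in the cost by
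$$\hat\sigma_N^2:=\frac1N\sum_{n=1}^N\Big(\sum_k\xi_k^n\Big)^2.$$
The constraints are unchanged. Let $\mathcal U_N$ be the optimal set of the sampled program, and put
$$D_N:=\max_{u\in\mathcal U_N}\operatorname{dist}(u,\mathcal U).$$
The dispatch in any solution of the sampled SSOCCP belongs to $\mathcal U_N$.

**Theorem 6.1.** *(i) Suppose that $\mathcal S\ne\emptyset$ and that (H1) or (H2) holds. There is $\beta>0$, depending on the instance, such that*
$$\operatorname{Prob}\{D_N\ge\varepsilon\}\le2\exp\big(-\beta N\varepsilon^{2^{\bar s+1}}\big)\qquad\text{for all }N\ge1,\ \varepsilon\in(0,1].$$

*(ii) For the instance of Theorem 5.2, there is $\gamma'>0$ such that*
$$\liminf_{N\to\infty}\operatorname{Prob}\big\{D_N\ge\gamma'N^{-1/2^{w+r}}\big\}>0.$$

*Thus the exact worst-case rate for solvable radial instances satisfying (A) with $w\ge2$ is $N^{-1/2^w}$.*

*Proof.* (i) Put $\theta:=|\hat\sigma_N^2/\sigma^2-1|$. For $u\in\mathcal U_N$, let $A:=(u-u^*)^TQ(u-u^*)$. Optimality for the sampled cost gives
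$$c(u)-c(u^*)\le\sigma^2\theta\sum_ic_{i2}\,|\alpha_i^2-\alpha_i^{*2}|=O(\theta\sqrt A).$$
By (4.1), $A+\langle Gu+h,y^*\rangle=O(\theta^2)$. Lemma 4.1 and compactness now give $D_N\le C\theta^{2^{-\bar s}}$ for a constant $C>1$.

The variable $N\hat\sigma_N^2/\sigma^2$ is chi-square with $N$ degrees of freedom. Hence $\operatorname{Prob}\{\theta\ge t\}\le2e^{-Nt^2/8}$ for $0<t<1$ [13, Chapter 2]. Take $t=(\varepsilon/C)^{2^{\bar s}}$.

(ii) Up to a constant, the sampled cost on the feasible set is
$$\sum_{j=1}^sc_{v_j2}\Big[(p_{v_j}-p^*_{v_j})^2+\hat\sigma_N^2\big(\alpha_{v_j}-\alpha^*_{v_j}/\hat\sigma_N^2\big)^2\Big]+S(u).$$
If $\theta:=1-\hat\sigma_N^{-2}$ is small and positive, the point $u^\theta$ of Lemma 5.1 makes every term zero. It therefore belongs to $\mathcal U_N$, and $D_N$ is at least a constant times $\theta^{2^{-s}}$. By the central limit theorem, the event $N^{-1/2}\le\theta\le2N^{-1/2}$ has positive limiting probability. Since $s+1=w+r$, the assertion follows. ∎

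## 7 Conclusions

Under the risk condition (A), the worst-case order of the error bound for chance-constrained optimal power flow is controlled by the numbers of farms and cycles, whatever the number of buses. On radial networks it is exactly $2^w-1$. The Lipschitz bound of [11] for one farm is the first term of the sequence $1,3,7,15,\dots$. These are worst-case statements: the extremal instances have exactly tangent constraints and several generators with linear costs.

For meshed networks we have determined the logarithm of the worst-case order only up to the coefficient of $r$, which lies between one and six. Its exact value remains open.
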